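\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the price of clustering for bin packing\\ when clusters may be merged}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the price of clustering for bin packing. The input is a set of items that is divided into clusters, and this price is the worst-case ratio between the cost of packing every cluster separately and the cost of packing all items together. It is known to stay above $1.691$ however large the clusters are. We ask how much of it remains if the clusters may first be merged into groups of at most $g\geq 2$ clusters each.

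We answer this question for inputs whose clusters are comparable, in the sense that the optimal cost of every cluster is between $k$ and $2k$ for some $k\geq 2$. For the best merging the price is $1+\Theta(\log^2 g/g)$, and a merging with this guarantee can be found in polynomial time. For a uniformly random merging it is $1+\Theta(1/\sqrt g)$ in expectation, and no rule that ignores the contents of the clusters has a better rate. The hidden constants are absolute. If the clusters need not be comparable, the price remains above $1.691$ for every $g$.
\end{abstract}

\section{Introduction}

An input for bin packing is a set $I$ of items with rational sizes in $(0,1]$. They have to be distributed among as few bins as possible, where a bin can hold a total size of at most $1$. For a set of items $J$, we write $s(J)$ for its total size and $\OPT(J)$ for the smallest number of bins that it needs.

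Azar, Emek, van Stee, and Vainstein \cite{AESV} considered inputs that are too large for one machine. Such an input is divided into clusters $I_1,\ldots,I_\ell$, and each cluster is packed on its own. The {\it price of clustering} with parameter $k$ is the supremum of $\sum_i\OPT(I_i)/\OPT(I)$ over inputs with $\OPT(I_i)\geq k$ for all $i$. It is unbounded for $k=1$ and equals $2$ for $k=2$ \cite{AESV}. For $k=3$, Epstein \cite{E19} placed it between $1.93558$ and $1.93667$, improving the bounds of \cite{AESV}. Larger clusters help very little, since the price only decreases to $\pi_\infty\approx 1.69103$ as $k$ grows \cite{AESV,E16}. The measure was later studied for other variants of bin packing \cite{E21a,E21b}. A related trade-off, where bins may mix clusters but each cluster should meet few bins, appears in \cite{TX}.

Suppose now that the machines become $g$ times larger, so that each of them can take $g$ clusters, while a cluster still has to stay in one piece. By the results above, the larger size alone guarantees almost nothing. However, we can now choose which clusters share a machine. How much of the price of clustering does this choice remove?

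Formally, a {\it $g$-merging} is a partition of the clusters into {\it groups} of at most $g$ clusters each. We identify a group with the set of its items, and the cost of the merging is the sum of $\OPT(G)$ over its groups $G$. For an integer $k\geq 2$, an input is {\it $k$-balanced} if $k\leq\OPT(I_i)\leq 2k$ for all $i$. Let $P(k,g)$ be the supremum, over $k$-balanced inputs, of the cost of the best $g$-merging divided by $\OPT(I)$. Note that $P(k,1)$ is exactly the price of clustering with parameter $k$. Indeed, a larger cluster can be cut along the bins of its optimal packing without changing the total cost. For $g\geq 2$, an upper limit on the clusters is necessary, as we show that without it the price is at least $\pi_\infty$ for every $g$. To the best of our knowledge, the case $g\geq 2$ has not been studied.

In this work, we prove that
$$P(k,g)=1+\Theta\left(\frac{\log^2 g}{g}\right)\qquad\mbox{for all $k\geq 2$ and $g\geq 2$,}$$
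with constants that do not depend on $k$. The upper bound is achieved by a polynomial time algorithm. We also analyze the simplest way to distribute clusters among machines, which is to do so at random. On $k$-balanced inputs its price is $1+\Theta(1/\sqrt g)$, and this rate is optimal among rules that do not look inside the clusters. Thus, inspecting the item sizes improves the rate almost quadratically. We have not optimized the constants, and our bounds give little information for small values of $g$.

The square of a logarithm is familiar from the algorithm of Karmarkar and Karp \cite{KK}, which exceeds the optimal cost by $O(\log^2\OPT)$ bins. Eisenbrand, P\'alv\"olgyi, and Rothvo{\ss} \cite{EPR} related this error to the discrepancy of three permutations, which can be logarithmic by a construction of Newman and Nikolov (see \cite{NNN}). Using scaled copies of that construction, they showed that the square is unavoidable for algorithms that are restricted to the patterns of a given fractional solution. The restriction matters, since Hoberg and Rothvoss \cite{HR} later reduced the error to $O(\log\OPT)$. For our problem the square cannot be removed by any method. Our lower bound also uses copies of three permutations at many scales, but it has to hold for all packings of the groups and for groups of any cardinality up to $g$. This requires a different choice of item sizes and a modification of the permutations.

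\section{Price of clustering with merging}

Logarithms are to base $2$ unless another base is shown, and all hidden constants are absolute. Let $K=2k$. Any two bins of an optimal packing have a total load above $1$. Hence, every cluster of a $k$-balanced input satisfies $s(I_i)>\OPT(I_i)/2$, and no merging costs more than $2\cdot\OPT(I)$. We also get
\begin{equation}\label{basic}
s(I_i)\leq K \qquad\mbox{and}\qquad \ell K/4<\OPT(I)\leq \ell K \ .
\end{equation}

\subsection{A lower bound}

As in the constructions of \cite{AESV,E19}, we use positive and negative items, whose sizes are slightly above and slightly below a common value. There will be $m$ such values, close to the first $m$ odd multiples of a small unit. The clusters are arranged so that every merging leaves some positive items without suitable negative partners. The $c$th value will cause a loss of $\Omega(k\log m/c)$ bins, and the second logarithm comes from the sum over $c$.

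The arrangement is based on three orderings of a set, such that no subset has density close to $p$ in all intervals. The merging determines $p$, so this must hold for a whole range of densities. The permutations of \cite{NNN} work for $p=\frac12$, but they fail for $p=\frac13$, as observed in \cite{EPR}. We keep their cyclic recursion and apply it to blocks of unequal cardinalities. The cyclic differences in our proof also appear in Franks' analysis of the original permutations \cite{F}.

Let $m\geq 10$ be an integer, and let
$$D=\frac{1}{156}\log_3\frac m5 \qquad\mbox{and}\qquad H_m=\sum_{c=1}^m\frac1{2c-1} \ .$$

\begin{lemma}\label{perm}
There are three orderings of $\{1,\ldots,m\}$ with the following property. For every $R\subseteq\{1,\ldots,m\}$ and every $p\in[\frac14,\frac34]$, some interval $T$ of one of the orderings satisfies $\big||R\cap T|-p|T|\big|\geq D$.
\end{lemma}
\begin{proof}
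We define three orderings of a set $U$ of $n$ elements recursively. For $n\leq 3$ they are arbitrary. For $n\geq 4$, split $U$ into blocks $A,B,C$ with $|A|=\lfloor n/3\rfloor$ and $|B|=|A|+1$. Every block has at least $n/3-1>0$ elements. The first ordering lists the blocks as $A,B,C$, the second as $C,A,B$, and the third as $B,C,A$. In the $j$th ordering of $U$, every block appears in its own $j$th ordering.

Fix $R$ and $p$, and let $y(T)=|R\cap T|-p|T|$. For each ordering of $U$, take the largest value of $y$ on a (possibly empty) prefix, and let $M(U)$ be the sum of these three values. We prove by induction that
\begin{equation}\label{pot}
\Phi(U):=2M(U)-3y(U)+\frac{|y(U)|}2\ \geq\ \frac1{24}\log_3\frac{2n+3}9 \ .
\end{equation}
For $n\leq 3$ the right hand side is not positive, while $M(U)\geq 3\max\{0,y(U)\}$ gives $\Phi(U)\geq 0$.

For $n\geq 4$, let $\alpha=y(A)$, $\beta=y(B)$, $\gamma=y(C)$, and let $w$ be the difference between the largest and the smallest of these numbers. Since $\beta-\alpha+p$ is an integer, we have $w\geq\frac14$. Each of $|\alpha|,|\beta|,|\gamma|$ is at most $|y(U)|/3+2w/3$. The elements that precede $A$ in the three orderings contribute $0$, $\gamma$, and $\beta+\gamma$, so $M(U)\geq M(A)+\beta+2\gamma$. Therefore,
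$$\Phi(U)\geq \Phi(A)+(\gamma-\beta)+\frac{|y(U)|-|\alpha|}2\geq\Phi(A)+(\gamma-\beta)-\frac w3 \ .$$
In the same way, $\Phi(U)\geq\Phi(B)+(\alpha-\gamma)-\frac w3$ and $\Phi(U)\geq\Phi(C)+(\beta-\alpha)-\frac w3$. The three differences add up to zero and one of them has absolute value $w$, so one of them is at least $w/2$. Thus, some block $U'$ satisfies $\Phi(U)\geq\Phi(U')+w/6\geq\Phi(U')+\frac1{24}$. As $2|U'|+3\geq(2n+3)/3$, this proves (\ref{pot}).

Finally, let $U=\{1,\ldots,m\}$. The quantity $2M(U)-3y(U)$ is a sum of three terms, each equal to the value of $y$ on a prefix minus its value on the complementary suffix. Hence, $\Phi(U)$ is at most $6.5$ times the largest value of $|y|$ on an interval, and the lemma follows from (\ref{pot}).
\end{proof}

Let $\sigma(1),\ldots,\sigma(3m)$ be the concatenation of the three orderings. Let
$$u=\frac1{12m^3}\ ,\qquad \eta=\frac u{24m^3}\ ,\qquad \varepsilon=\frac{\eta}{13m^2}\ ,$$
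and for $1\leq c\leq m$, let
$$b_c=(2c-1)u+(m^2+c^2)\eta \qquad\mbox{and}\qquad r_c=\left\lceil\frac{4mk}{2c-1}\right\rceil \ .$$
Since $k\geq 2$, we have
\begin{equation}\label{rc}
4mk\leq(2c-1)r_c\leq 5mk \ .
\end{equation}
The input has the following items for every {\it class} $c=1,\ldots,m$.

\begin{itemize}
\item For $1\leq t\leq 3m$, there are $m^2r_c$ {\it positive} items of type $(c,t)$, of size $b_c+t\varepsilon$.
\item For $1\leq t\leq 3m$, there are $m^2r_c$ {\it negative} items of type $(c,t)$, of size $b_c-t\varepsilon$.
\item There are $3m^3r_c$ {\it large} items, of size $1-2b_c$.
\end{itemize}

Positive and negative items are called {\it small}. The size of a small item of class $c$ exceeds $(2c-1)u$ by a positive amount of at most $3m^2\eta=u/(8m)$. In particular, small items have sizes below $0.01$, and large items have sizes above $\frac12$.

Let $N=3m^3\sum_c r_c$. There are $N$ items of each of the three kinds, and $N\geq 12m^4kH_m$ by (\ref{rc}). A large item of class $c$, a positive item of type $(c,t)$, and a negative item of the same type fill a bin exactly. Thus, $\OPT(I)=s(I)=N$. The clusters are as follows.

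\medskip
\noindent{\bf 1.} For every class $c$ and every $1\leq i\leq m$, the {\it positive cluster} $(c,i)$ consists of all positive items of the three types $(c,t)$ with $\sigma(t)=i$.

\smallskip
\noindent{\bf 2.} There are $m^2$ identical {\it negative clusters}. Each of them has $r_c$ negative items of type $(c,t)$ for all $c$ and $t$.

\smallskip
\noindent{\bf 3.} The large items are split arbitrarily into clusters of at least $k$ and at most $2k$ items.
\medskip

If the size of every small item of class $c$ is rounded down to $(2c-1)u$, a positive cluster has total size $(2c-1)r_c/(4m)$, and a negative cluster has total size $\sum_c(2c-1)r_c/(4m^2)$. By (\ref{rc}), both values are in $[k,1.25k]$, so the true total sizes are in $[k,1.3k]$. First Fit packs such a cluster into at most $1.3k/0.99+1\leq 2k$ bins. Hence, the input is $k$-balanced.

A bin with a large item of class $c$ is called {\it perfect} if the rest of its contents is exactly two small items of class $c$. Any other bin with a large item is {\it imperfect}. A perfect bin has at least one negative item. If it has a positive item of type $(c,t)$, then its negative item has type $(c,t')$ with $t'\geq t$.

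\begin{claim}\label{hole}
Every imperfect bin has an empty space of at least $u/2$.
\end{claim}
\begin{proof}
Consider a bin with a large item of class $c$ and small items of classes $c_1,\ldots,c_q$, and let $n=\sum_j(2c_j-1)$. The space for small items is $2b_c$, which lies strictly between $(4c-2)u$ and $(4c-1)u$. Thus, $q\leq n\leq 4c-2<4m$. If $n\leq 4c-3$, the small items have total size at most $nu+qu/(8m)\leq(4c-2)u-u/2$, as required.

We show that if $n=4c-2$, then the bin is perfect. In this case $q$ is even and positive. Since the items fit, we have
$$\eta\sum_j(m^2+c_j^2)-3mq\varepsilon\leq 2\eta(m^2+c^2) \ .$$
As $3mq\varepsilon<\eta$, integrality gives $\sum_j(m^2+c_j^2)\leq 2(m^2+c^2)\leq 4m^2$, so $q=2$. Now $c_1+c_2=2c$ and $c_1^2+c_2^2\leq 2c^2$, which implies $c_1=c_2=c$.
\end{proof}

\begin{claim}\label{many}
Let $g\leq 2m^4H_m$, and let every group of some $g$-merging be packed into its own bins. Then the number $Z$ of imperfect bins is at least $ND/(6m)$.
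\end{claim}
\begin{proof}
A group has at most $2kg\leq N/3$ large items. By collecting groups one at a time, we can split them into two {\it sides}, each with at least $N/3$ large items. No bin has items of both sides. Let $p$ be the fraction of negative clusters that are on the first side. This side has exactly a fraction $p$ of the negative items of every type.

If $p\notin[\frac14,\frac34]$, one side has fewer than $N/4$ negative items, and so it has fewer than $N/4$ perfect bins. Then $Z\geq N/12\geq ND/(6m)$.

Otherwise, fix a class $c$, and let $R$ be the set of indices $i$ such that the positive cluster $(c,i)$ is on the first side. For $1\leq t\leq 3m+1$, let
$$z(t)=\sum_{t'=t}^{3m}\left({\bf 1}[\sigma(t')\in R]-p\right) \ .$$
Among the items of types $(c,t')$ with $t'\geq t$, the number of positive items minus the number of negative items is $m^2r_c\,z(t)$ on the first side, and it is $-m^2r_c\,z(t)$ on the second side. Therefore, the number of positive items of class $c$ that are not in perfect bins is at least $m^2r_c\max_t z(t)$ on the first side, and at least $-m^2r_c\min_t z(t)$ on the second side. By Lemma \ref{perm}, we have $\max_t z(t)-\min_t z(t)\geq D$.

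Summing over the classes, at least $m^2D\sum_c r_c=ND/(3m)$ small items are not in perfect bins. There are $2N$ small items and $N-Z$ perfect bins, so the number of such items is exactly $2Z$.
\end{proof}

\begin{theorem}\label{lower}
For all integers $k\geq 2$ and $g\geq 2$, we have $P(k,g)\geq 1+\Omega(\log^2g/g)$.
\end{theorem}
\begin{proof}
Let $m\geq 10$ be the smallest integer with $g\leq 2m^4H_m$. The number of bins of a packing is $N$ plus its total empty space. By Claims \ref{hole} and \ref{many},
$$P(k,g)\geq 1+\frac{uD}{12m}=1+\frac{D}{144m^4} \ .$$
If $m=10$, this is a constant larger than $1$, and we are done. Otherwise, $g>2(m-1)^4H_{m-1}\geq m^4H_m$, and so $P(k,g)\geq 1+DH_m/(144g)$. Both $D$ and $H_m$ are $\Omega(\log m)$, and $\log m=\Omega(\log g)$ since $g\leq 2m^5$.
\end{proof}

\subsection{An upper bound}\label{ub}

We will form groups in which item sizes are distributed almost as in the entire input. In the analysis, the same procedure is applied to the bins of an optimal packing of $I$. This gives every group a set of bins whose contents resemble its own items.

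Number the items so that $s_1\geq s_2\geq\cdots$, and let $S=s(I)$. We lay out the items in this order on $[0,S)$, where item $t$ occupies an interval of length $s_t$. For $J\subseteq I$ and $x\in[0,S]$, let $V_J(x)$ be the length of the part of $[0,x)$ that is occupied by items of $J$.

The first claim is a variant of the discrepancy bounds for permutations \cite{B} and for monotone matrices \cite{EPR}. We include the proof, which is by iterated rounding.

\begin{claim}\label{split}
Let $J$ be the union of $n\geq 2$ disjoint sets $J_1,\ldots,J_n$, each of total size at most $K$, and let $0\leq h\leq n$ be an integer. In polynomial time, one can select exactly $h$ of the sets so that their union $J'$ satisfies $|V_{J'}(x)-\frac hnV_J(x)|\leq 5K\log n$ for all $x$.
\end{claim}
\begin{proof}
We maintain $z\in[0,1]^n$ with $\sum_iz_i=h$, starting with $z_i=h/n$, and we follow the function $F(x)=\sum_iz_iV_{J_i}(x)$. Suppose that $r\geq 4$ coordinates are fractional, and let $q=\lfloor r/2\rfloor-1$. The sum of the functions $V_{J_i}$ of these coordinates is continuous, non-decreasing, and at most $rK$. Choose $0=x_0\leq x_1\leq\cdots\leq x_q=S$ so that this sum grows by at most $rK/q\leq 5K$ between consecutive points.

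Consider the polytope of all values in $[0,1]$ for these $r$ coordinates that preserve $\sum_iz_i$ and $F(x_1),\ldots,F(x_q)$, and move to one of its vertices. At most $q+1\leq r/2$ coordinates remain fractional. By the choice of the points, no value of $F$ changes by more than $5K$.

After at most $\log n-1$ such steps, at most three coordinates are fractional. Their sum is an integer, so they can be rounded to $0$ or $1$ while preserving it. This changes $F$ by at most $3K$. We select the sets with $z_i=1$.
\end{proof}

The algorithm starts with a family of $\ell>g$ disjoint sets (possibly empty), each of total size at most $K$, whose union is $I$. As long as some family has $n>g$ sets, it is split in two by Claim \ref{split} with $h=\lfloor n/2\rfloor$. The final families are the groups. Every group has between $g/2$ and $g$ sets, and the list of these cardinalities depends only on $\ell$ and $g$.

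\begin{claim}\label{part}
If $g\geq 3$, a group $G$ with $n_0$ sets satisfies $|V_G(x)-\frac{n_0}{\ell}V_I(x)|\leq 60K\log g$ for all $x$.
\end{claim}
\begin{proof}
Let $G=G_0,G_1,\ldots,G_q=I$ be the families that contained $G$, where $G_j$ has $n_j$ sets. Since $n_1\geq g+1$ and $n_{j+1}\geq 2n_j-1$, we have $n_j>2^{j-1}g$ for $j\geq 1$. Also, $n_{j-1}\geq n_j/3$. The bound of Claim \ref{split} holds for both parts of a split, and $(\log n)/n$ is decreasing for $n\geq 3$. Hence,
$$\left|\frac{V_G(x)}{n_0}-\frac{V_I(x)}{\ell}\right|\leq\sum_{j=1}^q\frac{5K\log n_j}{n_{j-1}}\leq 15K\sum_{j\geq 1}\frac{\log g+j-1}{2^{j-1}g}\leq\frac{60K\log g}{g} \ .$$
The claim follows from $n_0\leq g$.
\end{proof}

For $j\geq 0$, {\it range $j$} consists of the items with sizes in $(2^{-j-1},2^{-j}]$. The next lemma applies the shifting technique of \cite{FL,KK} to every range.

\begin{lemma}\label{shift}
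Let $\Delta,d\geq 1$ be integers, and let $J,J'\subseteq I$ satisfy $|V_J(x)-V_{J'}(x)|\leq\Delta$ for all $x$. Then $\OPT(J)\leq\OPT(J')+4\Delta d+2^{1-d}s(J)$.
\end{lemma}
\begin{proof}
Let $F_t$ be the value of $V_J-V_{J'}$ at the right end of item $t$, and let $F_0=0$. Consider a range $j<d$, consisting of the items $a+1,\ldots,b$. For $a<t\leq b$, the number of items of $J$ among $a+1,\ldots,t$ minus the number of items of $J'$ among them is
$$\sum_{i=a+1}^t\frac{F_i-F_{i-1}}{s_i}=\frac{F_t}{s_t}-\frac{F_a}{s_{a+1}}-\sum_{i=a+1}^{t-1}F_i\left(\frac1{s_{i+1}}-\frac1{s_i}\right)\leq\frac{2\Delta}{s_t}<2^{j+2}\Delta \ .$$
Remove the first $2^{j+2}\Delta$ items of $J$ in this range (or all of them, if there are fewer), and pack them into at most $4\Delta$ bins with up to $2^j$ items per bin. By the inequality above, the $i$th remaining item can take the place of the $i$th item of $J'$ in this range, which exists and is not smaller. Starting from an optimal packing of $J'$, we thus pack all items of $J$ larger than $2^{-d}$ into at most $\OPT(J')+4\Delta d$ bins.

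Add the other items by First Fit. If a new bin is opened, all bins but one have loads above $1-2^{-d}$, so there are at most $1+(1+2^{1-d})s(J)$ bins. This is also within the claimed bound, since $s(J)\leq s(J')+\Delta\leq\OPT(J')+\Delta$.
\end{proof}

\begin{theorem}\label{upper}
Let $k\geq 2$ and $g\geq 2$. For every $k$-balanced input, a $g$-merging of cost at most $(1+O(\log^2g/g))\cdot\OPT(I)$ can be found in polynomial time. Consequently, $P(k,g)=1+\Theta(\log^2g/g)$.
\end{theorem}
\begin{proof}
If $g=2$, any merging is suitable, and if $\ell\leq g$, we use a single group. Otherwise, we apply the algorithm to the clusters.

For the analysis, split the bins of an optimal packing of $I$ into $\ell$ bundles of at most $K$ bins each, which is possible by (\ref{basic}), and apply the algorithm to the bundles as well. Match the groups $G$ of clusters one-to-one with the groups $G'$ of bundles, so that matched groups have the same number of sets. We have $\sum_{G'}\OPT(G')\leq\OPT(I)$. By Claim \ref{part}, we can apply Lemma \ref{shift} with $d=\lceil\log g\rceil$ and $\Delta=120Kd$. Since $s(G)\leq gK$, it gives
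$$\OPT(G)\leq\OPT(G')+480Kd^2+2K \ .$$
There are at most $2\ell/g$ groups, so by (\ref{basic}), the cost is at most $(1+3856d^2/g)\cdot\OPT(I)$. The last statement follows from Theorem \ref{lower}.
\end{proof}

If all sizes are at least $\delta>0$, there are at most $\log(2/\delta)$ non-empty ranges, and no items need to be left for First Fit. The same proof then gives a ratio of $1+O(\log g\cdot\log(2/\delta)/g)$. Thus, very small items are indispensable in Theorem \ref{lower}.

\subsection{The price of clustering for unbalanced inputs}

We briefly explain why clusters have to be comparable. We use the classic sequence given by $a_1=1$ and $a_{i+1}=a_i(a_i+1)$ (see \cite{LL}). It satisfies $\sum_i1/a_i=\pi_\infty$, and $\sum_{i\leq q}1/(a_i+1)<1$ for every $q$.

\begin{proposition}
For all $k$ and $g$, if clusters are only required to satisfy $\OPT(I_i)\geq k$, then the supremum of the ratio between the cost of the best $g$-merging and $\OPT(I)$ is at least $\pi_\infty$.
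\end{proposition}
\begin{proof}
Let $q,M\geq 2$ be integers, and let $N=ka_qM^q$. For $1\leq i\leq q$, there are $N$ items of type $i$, of size $1/(a_i+1)+\mu$. For a sufficiently small $\mu>0$ we have $\OPT(I)=N$. Split the items of type $i$ into $M^{i-1}$ equal clusters. A bin holds at most $a_i$ such items, so every cluster needs at least $k$ bins.

For $i\geq 2$, at most $2M^{i-2}$ clusters have types below $i$. In any $g$-merging, at most a fraction $2g/M$ of the clusters of type $i$ share a group with one of them. Counting in every group only the items of its lowest type, we find that the cost is at least $(1-2g/M)N\sum_{i\leq q}1/a_i$. Now let $M$ and $q$ grow.
\end{proof}

\section{Random merging}

A rule is called {\it oblivious} if it chooses a $g$-merging, possibly at random, knowing only $\ell$, $k$, and $g$. Its {\it price} is the supremum, over $k$-balanced inputs, of its expected cost divided by $\OPT(I)$. The {\it uniform rule} lists the clusters in a uniformly random order, and cuts the list at fixed positions into $\lceil\ell/g\rceil$ groups of at most $g$ clusters.

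\begin{proposition}\label{obl}
For all $k\geq 2$ and $g\geq 2$, the price of every oblivious rule is at least $1+\frac{2}{9\sqrt g}$.
\end{proposition}
\begin{proof}
Every cluster independently consists of $k$ items of size $\frac23$ with probability $\frac34$, and of $3k$ items of size $\frac13$ otherwise. Consider a fixed set $J$ of $n$ clusters. Let $a$ and $b$ be the numbers of its clusters of the two kinds, and let $W=a-3b$. Since $\OPT(J)=\max\{ak,\lceil s(J)\rceil\}$, we have
$$0\leq\OPT(J)-s(J)-\tfrac k3\max\{W,0\}<1 \ .$$
Here $\E W=0$, $\E W^2=3n$, and $\E W^4\leq 27n^2$, so H\"older's inequality gives $\sqrt n\leq\E|W|\leq\sqrt{3n}$. Thus, a group of $n\leq g$ clusters has an expected empty space of at least $k\sqrt n/6\geq kn/(6\sqrt g)$. As $\E\, s(I)=3k\ell/4$, the expected cost of the rule is at least $3k\ell/4+k\ell/(6\sqrt g)$, while $\E\,\OPT(I)\leq 3k\ell/4+k\sqrt\ell+1$. The proposition follows by letting $\ell$ grow.
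\end{proof}

We show that the uniform rule attains this rate. Error terms of square root order are known from inputs with independent random sizes \cite{RT}. Our difficulty is that shifting every range separately, as in Lemma \ref{shift}, loses a factor that grows with $g$. We avoid this by using weights.

A {\it weight function} is a non-decreasing function $f:[0,1]\rightarrow[0,1]$ with $f(x+y)\geq f(x)+f(y)$ whenever $x+y\leq 1$. These are the superadditive dual feasible functions (see \cite{FS}). We write $f(J)$ for the total weight of a set of items. Clearly, $f(J)\leq\OPT(J)$. We use the following two known results.

\smallskip
\noindent{\bf 1.} Karmarkar and Karp \cite{KK} showed that $\OPT(J)\leq LP(J)+O(\log^2(2+s(J)))$, where $LP(J)$ is the value of the configuration linear program. By duality, $LP(J)$ is the total price of $J$ for some non-negative prices of its sizes, under which every multiset of these sizes that fits into a bin has price at most $1$. Letting $f(x)$ be the largest price of such a multiset of total size at most $x$, we obtain a weight function with $f(J)\geq LP(J)$.

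\smallskip
\noindent{\bf 2.} Hoeffding \cite[Theorem 4]{H} showed that the expectation of a continuous convex function of the sum of a sample is not larger for sampling without replacement than for sampling with replacement.
\smallskip

The next claim states that a weight function is close to a linear function in almost all ranges. Since $f(x)\lfloor 1/x\rfloor\leq 1$, we have $f(x)\leq 2x$. Let
$$\beta_j=\sup_{0<x\leq 2^{-j}}\frac{f(x)}x \qquad\mbox{and}\qquad e_j=2^j\sup_{0\leq x\leq 2^{-j}}\big(\beta_jx-f(x)\big) \ .$$
Then $2\geq\beta_0\geq\beta_1\geq\cdots\geq 0$ and $0\leq e_j\leq 2$.

\begin{claim}\label{lin}
We have $\sum_{j<d}e_j\leq 6$ for every $d$. On $(2^{-j-1},2^{-j}]$, the function $f(x)/x-\beta_j$ has absolute value at most $\min\{2,2e_j\}$ and total variation at most $6$.
\end{claim}
\begin{proof}
Let $0\leq x\leq 2^{-j}$ and $0<y\leq 2^{-j-1}$, and write $x=qy+r$ with an integer $q\geq 0$ and $0\leq r<y$. Then
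$$f(x)\geq qf(y)+f(r)\geq qf(y)+\beta_{j+1}r-2^{-j-1}e_{j+1}\geq\frac{f(y)}y\,x-2^{-j-1}e_{j+1} \ .$$
Taking the supremum over $y$, we get $e_j\leq\beta_j-\beta_{j+1}+e_{j+1}/2$. Summing over $j<d$ and rearranging gives $\sum_{j<d}e_j\leq 2\beta_0+e_d\leq 6$.

The bound on the absolute value holds by definition. On the given interval, $f$ is monotone with values in $[0,2^{1-j}]$, and $1/x$ is monotone with values in $[2^j,2^{j+1}]$. The variation of their product is thus at most $2^{1-j}\cdot 2^j+2^{j+1}\cdot 2^{1-j}=6$.
\end{proof}

Fix a $k$-balanced input, and lay out its items on $[0,S)$ as in Section \ref{ub}. Let $G$ consist of $n\leq g$ clusters chosen uniformly at random, and view it as a subset of $[0,S)$. Let $p=n/\ell$ and $\Gamma=K\sqrt g$, and note that $pS\leq gK$. For a step function $\psi$ on $[0,S)$, let
$$X(\psi)=\int_G\psi-p\int_0^S\psi \ .$$
For a set $Q\subseteq[0,S)$, we write $|Q|$ for its length and $X(Q)$ for the value of $X$ on its indicator function.

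\begin{claim}\label{mom}
If $Q$ is an interval with $|Q|=wS$ and $w\geq 1/g$, then $\E X(Q)^4\leq 4w^2\Gamma^4$.
\end{claim}
\begin{proof}
The variable $X(Q)$ is the centered sum of a sample of $n$ of the numbers $|Q\cap I_i|$. These numbers are in $[0,K]$ and their mean is $|Q|/\ell$, so their variance $\nu$ satisfies $n\nu\leq Kp|Q|\leq w\Gamma^2$. By Hoeffding's theorem, $\E X(Q)^4\leq K^2n\nu+3(n\nu)^2$. It remains to note that $K^2\leq w\Gamma^2$.
\end{proof}

The following lemma is proved by dyadic chaining. Its main terms are linear in the height of the function and in the length of its support, which will allow us to sum over the ranges without a loss.

\begin{lemma}\label{chain}
For every interval $T\subseteq[0,S)$ of length $vS$, there is a random variable $Y_T\geq 0$ with $\E Y_T=O(v\Gamma+K)$ for which the following always holds. If a step function $\psi$ vanishes outside $T$, has variation at most $6$ inside $T$, and satisfies $|\psi|\leq e\leq 2$, then $|X(\psi)|\leq O(e\Gamma)+Y_T$.
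\end{lemma}
\begin{proof}
If $v<1/g$, take $Y_T=2(|G\cap T|+p|T|)$, whose expectation is $4p|T|\leq 4K$.

Otherwise, let $L\geq 0$ be the largest integer with $v2^{-L}\geq 1/g$. For $0\leq l\leq L$, split $T$ into $2^l$ equal intervals of {\it level} $l$, and let $\psi_l$ be obtained by averaging $\psi$ on each of them. We have
$$\psi=\psi_0+\sum_{l=1}^L(\psi_l-\psi_{l-1})+(\psi-\psi_L) \ .$$
On an interval of level $l\geq 1$, the function $\psi_l-\psi_{l-1}$ is a constant, bounded by the oscillation of $\psi$ on the enclosing interval of level $l-1$. On an interval $Q$ of level $L$, the function $\psi-\psi_L$ is bounded by the oscillation of $\psi$ on $Q$. Its contribution to $|X(\psi)|$ is at most this oscillation times $|G\cap Q|+p|Q|\leq|X(Q)|+4K$, where we used $p|Q|\leq 2K$. Every oscillation is at most $2e$, and the oscillations of one level add up to at most $6$. Hence,
$$|X(\psi)|\leq 24K+\sum_{l=0}^L\ \sum_{Q\mbox{\scriptsize\ of level }l}\alpha_Q|X(Q)| \ ,$$
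where $0\leq\alpha_Q\leq 4e$, and the coefficients of each level add up to at most $18$.

Fix a level $l$, and define $Z_l\geq 0$ by $\big(\sum_QX(Q)^4\big)^{1/4}=\Gamma v^{1/2}2^{-l/4}Z_l$. This variable does not depend on $\psi$, and $\E Z_l^4\leq 4$ by Claim \ref{mom}. The $\frac43$-norm of the coefficients of the level is at most $(4e)^{1/4}18^{3/4}=O(e^{1/4})$, and it is also at most $4e\cdot 2^{3l/4}$. The geometric mean of these bounds, with exponents $\frac13$ and $\frac23$, is $O(e^{3/4}2^{l/2})$.

Let $\omega_l=\min\{v2^l,1/(v2^l)\}^{1/4}$. We apply H\"older's inequality, using the first bound if $v2^l\geq 1$ and the geometric mean otherwise. In these two cases, the contribution of the level is
$$O\big(\Gamma\omega_l\,e^{1/4}v^{3/4}Z_l\big)\qquad\mbox{and}\qquad O\big(\Gamma\omega_l\,e^{3/4}v^{1/4}Z_l\big) \ ,$$
respectively. By the inequality of arithmetic and geometric means, both are $O(\Gamma\omega_l(e+v+vZ_l^4))$. Since $\sum_l\omega_l=O(1)$, the lemma holds with $Y_T=24K+Cv\Gamma\sum_l\omega_l(1+Z_l^4)$ for a suitable absolute constant $C$.
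\end{proof}

\begin{theorem}
For all $k\geq 2$ and $g\geq 2$, the price of the uniform rule on $k$-balanced inputs is $1+\Theta(1/\sqrt g)$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{obl}. For the upper bound, we may assume that $\ell>g$. Consider one group $G$, with $p$ and $\Gamma$ as above. Let $d=\lceil\log g\rceil$, and let $G^*$ and $I^*$ consist of the items of $G$ and of $I$ that are larger than $2^{-d}$. Adding the other items by First Fit, as in Lemma \ref{shift}, gives
$$\OPT(G)\leq\max\{\OPT(G^*),s(G)\}+2K+1 \ .$$
We have $s(G)\leq p\cdot\OPT(I)+|X([0,S))|$, and the last term has expectation $O(\Gamma)$ by Claim \ref{mom}.

Since $\log^2(2+gK)=O(\Gamma)$, there is a weight function $f$, depending on $G$, such that $\OPT(G^*)\leq f(G^*)+O(\Gamma)$. Let $h$ be the step function that equals $f(s_t)/s_t$ on every item $t\in I^*$, and vanishes elsewhere. Then
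$$f(G^*)=pf(I^*)+X(h)\leq p\cdot\OPT(I)+X(h) \ .$$
For $j<d$, let $T_j$ be the interval occupied by range $j$. Write $h=\bar h+\sum_{j<d}h_j$, where $\bar h$ equals $\beta_j$ on $T_j$ and vanishes outside $I^*$, and $h_j$ vanishes outside $T_j$. The function $\bar h$ is non-increasing with values in $[0,2]$, so Lemma \ref{chain} applies to it with $T=[0,S)$. By Claim \ref{lin}, the lemma applies to $h_j$ with $T=T_j$ and $e\leq 2e_j$, and these values of $e$ add up to at most $12$. Thus, for any $f$,
$$X(h)\leq O(\Gamma)+Y_{[0,S)}+\sum_{j<d}Y_{T_j} \ .$$
The intervals $T_j$ are disjoint, so the right hand side has expectation $O(\Gamma+dK)=O(\Gamma)$.

We conclude that $\E\,\OPT(G)\leq p\cdot\OPT(I)+O(K\sqrt g)$. There are at most $2\ell/g$ groups, and their values of $p$ add up to $1$. By (\ref{basic}), the expected cost is at most $(1+O(1/\sqrt g))\cdot\OPT(I)$.
\end{proof}

\end{document}
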